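# A Better-than-2 Approximation Algorithm for Connected Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Connected Facility Location* problem one must open facilities in an undirected graph, assign the clients to them, and join the open facilities by a Steiner tree whose edges cost $M$ times their length. Swamy and Kumar gave an 8.55-approximation algorithm. The best published ratio that we know of is 3.19, due to Grandoni and Rothvoß.

We give a randomized polynomial-time algorithm whose expected cost is at most 1.98 times the optimum, for arbitrary nonnegative edge lengths, opening costs and demands. The guarantee also covers the single-sink *rent-or-buy* problem. The algorithm handles one range of distance scales at a time. In each range it rounds a covering linear program whose columns are trees of constant size. The exponent of the running time is a very large constant.

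**Keywords:** Approximation algorithms, LP rounding, Connected facility location, Rent-or-buy, Steiner trees.

## 1 Introduction

Many network design tasks combine two decisions: where to place the servers, and how to link them to one another. Connected Facility Location (ConFL) is the basic model for this. The input is a connected undirected graph $G=(V,E)$ with lengths $c_e\ge0$, facilities $\mathcal F\subseteq V$ with opening costs $f_i\ge0$, clients $\mathcal D\subseteq V$ with demands $d_j\ge0$, and a number $M\ge1$. Write $c(\cdot,\cdot)$ for shortest-path distance. We must choose $F\subseteq\mathcal F$ and a tree $T$ spanning $F$ so as to minimize
$$\sum_{i\in F}f_i+\sum_{j\in\mathcal D}d_j\,c(j,F)+M\sum_{e\in T}c_e .$$

**The Rent-or-Buy Problem.** Suppose every vertex is a free facility and a given sink must lie on $T$. Then ConFL becomes the single-sink rent-or-buy problem. The requirement on the sink can be enforced by placing a client of demand $M$ there, so any guarantee for ConFL applies to this problem too.

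**Previous Work.** Swamy and Kumar [15] gave primal-dual algorithms with ratios 8.55 for ConFL and 4.55 for rent-or-buy. Jung, Hasan and Chwa [11] improved the first ratio to 6.55. The strongest published bounds come from random sampling. Gupta, Kumar and Roughgarden [7] obtained 3.55 for rent-or-buy. Eisenbrand, Grandoni, Rothvoß and Schäfer [5] introduced core detouring and obtained 4.00 for ConFL and 2.92 for rent-or-buy. The latter becomes 2.80 with the Steiner tree algorithm of [3]. Grandoni and Rothvoß [6] then reached 3.19 for ConFL.

The subroutines used by these algorithms have recently improved; see [9, 12] for Steiner tree and [8] for uncapacitated facility location. Substituting them lowers the constants slightly, but leaves them well above 2.

**Our Results.** We give a randomized polynomial-time algorithm for ConFL with expected cost at most $1.98\cdot OPT$ (Theorem 3.11). It also gives a ratio of 3.268, in expectation, for the edge-capacitated problem of [15] with unit demands. Unlike the algorithm of [15], ours is neither combinatorial nor practical. We make no claim about the integrality gap of the relaxation used there.

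**Our Techniques.** We first reduce ConFL to a sequence of covering problems, in which clients and existing trees are covered by small trees attached to a root. Each small tree gets an exponential clock whose rate is its LP value. Trees that ring early are bought whole. From a tree that rings late we buy only what is needed by a random sample of *marked* clients and by the existing trees. Three ingredients keep the ratio below 2.

1. We route the marked and the unmarked clients jointly. On every edge, the bought paths and the client traffic share one budget (Lemma 3.2).
2. A facility stays available for a short grace period after a designated client has been served. This bounds the opening cost, and it makes long chains of indirect assignments cheap (Lemma 3.4).
3. We analyze each distance threshold separately, and use LP duality to pay for clients that are occasionally served from far away.

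**Previous Work on Related Techniques.** The closest work is the 1.288-approximation for Steiner tree of Li, Zeng, Zhang and Zhang [12]. They separate scales by shifting, solve an LP over rooted trees of constant size, and round it with exponential clocks, attaching new terminals to earlier ones. Our algorithm has the same outline. What we add is the treatment of opening costs and of clients that need not lie on the tree.

Exponential clocks were used for facility location by An, Norouzi-Fard and Svensson [1]. Marking clients at a rate of about $1/M$ comes from [7], and routing clients along a tree to marked clients comes from [5]. Our paths between marked clients form a biased version of the witness tree of Byrka, Grandoni, Rothvoß and Sanità [3]. Bounding the largest assignment distance by a dual variable is the device of Chudak and Shmoys [4], and distance profiles of clients are exploited in [2, 13]. The radius in Section 3.2 is a variant of that of Mettu and Plaxton [14].

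## 2 A Linear Programming Relaxation

We work in the metric closure of $G$, identify vertices at distance 0, and discard clients of demand 0. We divide the objective by $M$. Thus client $j$ has *mass* $m_j=d_j/M$, a tree costs its length, and $f_i$ denotes the rescaled opening cost. For sets, $m(\cdot)$, $f(\cdot)$ and $\operatorname{len}(\cdot)$ denote total mass, opening cost and length.

The relaxation is for the following *extension problem*. We are given:

- a set $O$ of facilities that are already open, partitioned into *groups* $K_0,K_1,\dots$, and a root $v\in K_0$;
- available facilities $\mathcal F'\subseteq\mathcal F\setminus O$, clients $\mathcal D'\subseteq\mathcal D$, and a number $\Lambda>0$.

Take the complete graph on $V$, whose edges we call *real*. Add a *virtual* edge of length $\Lambda$ from $v$ to every other vertex. Then contract each group, keeping parallel edges, and call the result $\hat G$. An *extension* consists of a set $X\subseteq\mathcal F'$ and edges $E'$ of $\hat G$ that connect $X$ and all groups to $K_0$. Its cost is
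$$f(X)+\operatorname{len}(E')+\sum_{j\in\mathcal D'}m_j\min\{\Lambda,\ c(j,O\cup X)\}.\tag{1}$$

Fix a constant $k$. A *piece* $P$ is a tree $T_P$ in $\hat G$ that contains $K_0$ and has at most $k$ edges, together with a set $X_P\subseteq\mathcal F'$ of its vertices. The facilities of $P$ are those in $X_P$ and those in the groups on $T_P$. Let $i_{jP}$ be the one nearest to $j$, and let $o_{jP}=c(j,i_{jP})$. The following LP has polynomial size.
$$\begin{aligned}
\min\quad&\sum_P\big(\operatorname{len}(T_P)+f(X_P)\big)z_P+\sum_{j,P}m_jo_{jP}x_{jP}&&&&\text{(LP)}\\
\text{s.t.}\quad&\sum_Px_{jP}=1&&\text{for all }j\in\mathcal D'\\
&\sum_{P:\,K\in T_P}z_P\ge1&&\text{for all groups }K\ne K_0\\
&0\le x_{jP}\le z_P&&\text{for all }j,P,\quad\text{and } z\ge0.
\end{aligned}$$
Let $(x,z)$ be optimal, with value $LP$. Put $R_j=\max\{o_{jP}:x_{jP}>0\}$.

**Lemma 2.1** *$\sum_jm_jR_j\le LP$.*

**Proof:** The dual maximizes $\sum_j\alpha_j+\sum_K\gamma_K$ with $\gamma\ge0$. Its constraint for $x_{jP}$ is $\alpha_j-\xi_{jP}\le m_jo_{jP}$, where $\xi_{jP}\ge0$. By complementary slackness, this is tight whenever $x_{jP}>0$. Hence $\alpha_j\ge m_jR_j$. ∎

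By sorting the values $x_{jP}$, we split each piece $P$ into at most $|\mathcal D'|+1$ *copies*. A copy $Q$ has a weight $z_Q>0$ and a fixed set of clients. The copies of $P$ have total weight $z_P$, and those containing $j$ have total weight $x_{jP}$. Copies inherit the notation of their pieces.

For a client or a non-root group $x$, let $\mathcal Q_x$ be the family of copies containing $x$. Its weight is exactly 1 for a client and at least 1 for a group. Finally, define
$$\mu_j(\theta)=\sum\{z_Q: Q\in\mathcal Q_j,\ o_{jQ}>\theta\},\qquad\text{so that}\qquad\int_0^\infty\mu_j(\theta)\,d\theta=\sum_Po_{jP}x_{jP}.$$

## 3 An LP-Rounding Approximation Algorithm

We first round (LP) with a loss of 1.9792, and then reduce ConFL to the extension problem. We describe the algorithm in real arithmetic. Polynomially many bits of precision change its expected cost by an exponentially small amount.

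### 3.1 The Extension Problem

We use the constants
$$t=1.35,\qquad\delta=0.3,\qquad\beta=0.93,\qquad p=e^{-t}\approx0.259240,\qquad q=p-p^2/2\approx0.225638,$$
and the following functions on $[0,1]$:
$$\psi(\nu)=\int_0^\infty e^{-\nu s-\max(t,s)}\,ds,\qquad\chi(\nu)=\frac{e^{-\delta-\nu(t+\delta)}}{1+\nu},$$
$$U(\mu)=\min\{0.243+0.3\mu,\ 0.486\},\qquad W(\mu)=\mu\big(\psi(\mu)+\chi(\mu)U(\mu)\big).$$
We need only the following facts about them, which are proved in Section 4.

**Lemma 3.1** *Let $\mu,\nu\in[0,1]$ and $0\le y\le\min(\mu,\nu)$. Write $U=U(\mu)$ and $W=W(\mu)$. Then:*

*(i) $(\nu+y)\psi(\nu)\le\beta U$ and $y\psi(\nu)\le\beta W$.*

*(ii) With $J=\chi(\nu)\big(yU+(\nu-y)W\big)$, we have $(\nu+y)\psi(\nu)+J\le U$ and $y\psi(\nu)+J\le W$.*

*(iii) $g(\mu):=e^{-(1-\mu)t}-(1-\mu)p+2\mu U+2(1-\mu)W\le1.9132\,\mu+0.066$.*

#### Algorithm Description

**Marks and leaders.** Mark each client $j$ independently with probability $1-e^{-m_j/\beta}$. The same marks are used in all copies. The *key* of a client $r$ in a copy $Q\in\mathcal Q_r$ is
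$$\kappa(r,Q)=\int_0^{o_{rQ}}U(\mu_r(\theta))\,d\theta+\int_{o_{rQ}}^\infty W(\mu_r(\theta))\,d\theta .$$
It depends only on the LP solution. Suppose $i\in X_Q$ equals $i_{rQ}$ for at least one marked client $r$ of $Q$. Among these clients, one with the smallest key is the *leader* of $i$ in $Q$.

**Routes.** For each copy $Q$, root $T_Q$ at $K_0$. Cut it at every group, giving each incident edge its own end there. This splits $T_Q$ into *branches*. A branch has one group end at its *top*, and its other group ends are leaves.

Attach every client $j$ of $Q$ with $i_{jQ}\in X_Q$ to $i_{jQ}$, as a new leaf on an edge of length 0. Delete subtrees that have no client leaf and no group leaf. Add edges of length 0 so that every node has at most two children.

Group leaves count as marked and have infinite mass. A node is *marked* if its subtree contains a marked leaf. For a node $x$, let $\beta\sigma_x$ be the total mass of the leaves in its subtree. Then $x$ is unmarked with probability $u_x=e^{-\sigma_x}$ and marked with probability $w_x=1-u_x$. Put $\zeta(\sigma)=1+\sigma/(e^\sigma-1)$. We use the conventions $\zeta(\infty)=1$ and $\infty\cdot e^{-\infty}=0$.

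Every marked internal node $x$ *picks* a marked child. If it has two, called 1 and 2, it independently picks child 1 with probability
$$\pi_1=\frac{\zeta(\sigma_1)-u_2\big(\sigma_2+\zeta(\sigma_x)\big)}{w_2\big(1+\zeta(\sigma_x)\big)},$$
and child 2 with the symmetric probability $\pi_2$. Let $\operatorname{rep}(x)$ be the leaf reached from $x$ by following picks. We define two kinds of directed paths in the branch.

- *Arcs.* If $x$ has a marked child $x'$ that it did not pick, there is an arc from $\operatorname{rep}(x')$ to $\operatorname{rep}(x)$. If the child $x'$ of the top is marked, there is an arc from $\operatorname{rep}(x')$ to the top.
- *Walks.* Each client leaf has a walk to its *target*. The target of a marked client is itself. The target of an unmarked client is $\operatorname{rep}(x)$, where $x$ is its lowest marked ancestor. If the branch has no marked leaf, the target is the top.

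Every marked leaf is the tail of exactly one arc, and following arcs leads to the top.

**Clocks.** Each copy $Q$ *rings* at an independent exponential time $\tau_Q$ of rate $z_Q$. A client or non-root group $x$ is *reached* at time $\tau_x=\min\{\tau_Q:Q\in\mathcal Q_x\}$, by the copy $Q_x$. We say that $x$ is *fresh* when $Q_x$ rings. We process the copies in the order in which they ring.

**Phase 1.** If $\tau_Q\le t$, buy $T_Q$ and open $X_Q$.

**Phase 2.** If $\tau_Q>t$, do the following.

1. Buy the union of the arcs of $Q$ whose tails are fresh.
2. If such an arc ends at a marked client $r$ that is not fresh, buy the real edge from $i_{rQ}$ to $i_{rQ_r}$. We call this edge an *anchor*. Its length is at most $o_{rQ}+o_{rQ_r}$.
3. For each fresh marked client $r$ with $i_{rQ}\in X_Q$, let $\rho$ be the leader of $i_{rQ}$. Open $i_{rQ}$ if $\tau_Q\le\max(t,\tau_\rho)+\delta$. Otherwise we say that $r$ *defers* to $\rho$.

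#### Analysis

The *downward load* of an edge in a branch is $\beta$ times the number of arcs that traverse it downward, plus the mass of the clients whose walks do so. For a client $r$ of $Q$, let $\operatorname{load}(r,Q)$ be $\beta$ times the number of arcs of $Q$ ending at $r$, plus the mass of the clients with target $r$.

**Lemma 3.2** *The numbers $\pi_1,\pi_2$ form a probability distribution. The edge above a node $x$ has expected downward load at most $\beta(w_x+\sigma_xu_x)$. Further, $\mathbb E[\operatorname{load}(r,Q)]\le2m_r$.*

**Proof:** Write $\zeta_x=\zeta(\sigma_x)$, so that $w_x\zeta_x=w_x+\sigma_xu_x$. The function $\zeta$ is decreasing and at least 1, and $w_2\ge\sigma_2u_2$. Hence $\zeta_1\ge\zeta_x\ge u_2\zeta_x+\sigma_2u_2$, so $\pi_1\ge0$. Likewise $\pi_2\ge0$.

We have $w_1+w_2=w_x+w_1w_2$ and $w_1u_2+w_2u_1=w_x-w_1w_2$. Therefore
$$\begin{aligned}
w_1w_2(1+\zeta_x)(\pi_1+\pi_2)&=w_1+w_2+(\sigma_1+\sigma_2)u_1u_2-(w_1u_2+w_2u_1)\zeta_x\\
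&=w_1w_2+w_x\zeta_x-(w_x-w_1w_2)\zeta_x=w_1w_2(1+\zeta_x),
\end{aligned}$$
and $\pi_1+\pi_2=1$.

If $x$ is unmarked, the downward load above $x$ is 0. Given that $x$ is marked, this load depends only on marks and picks outside the subtree of $x$. Let $\beta Z_x$ be its conditional expectation. We show from the top down that $Z_x\le\zeta_x$. The child of the top has $Z=0$, and any other only child inherits the value of its parent. If $x$ has children 1 and 2, then
$$Z_1=u_2(\sigma_2+Z_x)+w_2\pi_1(1+Z_x)\le\zeta_1$$
by the definition of $\pi_1$. So the expected load is at most $\beta w_x\zeta_x$, as claimed.

For a client leaf $r$ we add its own mass when it is marked. This gives $\mathbb E[\operatorname{load}(r,Q)]\le\beta w_r+m_ru_r+m_rw_r\le2m_r$. A client that is not a leaf has load 0. ∎

For a marked client $r$ with $Q=Q_r$, define
$$a_r=\begin{cases}o_{rQ}+o_{\rho Q}+a_\rho&\text{if $r$ defers to $\rho$,}\\ o_{rQ}&\text{otherwise.}\end{cases}$$
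This is well defined, because deferring implies $\tau_\rho<\tau_r$. Given the marks, $a_r$ is determined by the rings up to time $\tau_r$.

**Lemma 3.3** *The algorithm produces an extension, and every marked client $r$ has an open facility within distance $a_r$.*

**Proof:** We claim that after each ring the following are connected to $K_0$: every reached group, every facility opened by the algorithm, and the vertex $i_{rQ_r}$ of every reached marked client $r$.

This is clear in Phase 1. In Phase 2, treat the branches of $Q$ from the root down, so that the top of the current branch is already connected. Start at a fresh marked leaf and follow arcs for as long as their tails are fresh. These arcs are all bought. They lead to the top, to a group reached earlier, or to a marked client reached earlier. In the last case the anchor completes the connection. This proves the claim.

Every group is eventually reached, so we obtain an extension. The bound $a_r$ follows by induction on $\tau_r$ from the triangle inequality. ∎

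We now bound the cost of relying on a client that was reached earlier. We shall need this bound conditioned on some other client or group *not* having been reached. For a family $\mathcal A$ of copies, let $\mathbb E_{\mathcal A}$ denote expectation over the clocks when the copies in $\mathcal A$ never ring. The expressions below are taken to be 0 if $\tau_r=\infty$.

**Lemma 3.4** *Fix the marks. For every marked client $r$, every $Q\in\mathcal Q_r$ and every $\mathcal A$,*
$$\mathbb E_{\mathcal A}\big[e^{-\max(t,\tau_r)}(o_{rQ}+o_{rQ_r})\big]\le\beta\,\kappa(r,Q),\tag{2}$$
$$\mathbb E_{\mathcal A}\big[e^{-\max(t,\tau_r)}(o_{rQ}+a_r)\big]\le\kappa(r,Q).\tag{3}$$

**Proof:** Let $\mathcal B=\mathcal Q_r\setminus\mathcal A$ have weight $\nu$. If $\nu=0$ there is nothing to prove. Otherwise $r$ is reached by $Q'\in\mathcal B$ at time $s$ with density $z_{Q'}e^{-\nu s}$. So the left side of (2) equals
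$$I=\psi(\nu)\sum_{Q'\in\mathcal B}z_{Q'}(o_{rQ}+o_{rQ'})=\int_0^\infty\psi(\nu)\big(\nu\,\mathbf 1[o_{rQ}>\theta]+y(\theta)\big)\,d\theta .$$
Here $y(\theta)\le\min(\nu,\mu_r(\theta))$ is the weight of the copies $Q'\in\mathcal B$ with $o_{rQ'}>\theta$. Applying Lemma 3.1(i) for each $\theta$ gives (2).

We prove (3) by induction on the number of copies outside $\mathcal A$. Its left side is $I$ plus the contribution of deferrals. Suppose $r$ is reached by $Q'$ at time $s$, with $i_{rQ'}\in X_{Q'}$, and let $\rho$ be the leader of $i_{rQ'}$. Then $r$ defers exactly when $s>\max(t,\tau_\rho)+\delta$. Also, the history before $s$ is distributed as if the copies in $\mathcal A\cup\mathcal B$ never ring. So deferrals in $Q'$ contribute
$$\begin{aligned}
z_{Q'}\,\mathbb E_{\mathcal A\cup\mathcal B}\Big[(o_{\rho Q'}+a_\rho)\int_{\max(t,\tau_\rho)+\delta}^\infty e^{-(1+\nu)s}ds\Big]
&\le z_{Q'}\chi(\nu)\,\mathbb E_{\mathcal A\cup\mathcal B}\big[e^{-\max(t,\tau_\rho)}(o_{\rho Q'}+a_\rho)\big]\\
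&\le z_{Q'}\chi(\nu)\kappa(\rho,Q')\ \le\ z_{Q'}\chi(\nu)\kappa(r,Q').
\end{aligned}$$
The last two steps use the induction hypothesis and the choice of the leader. Finally,
$$\sum_{Q'\in\mathcal B}z_{Q'}\kappa(r,Q')=\int_0^\infty\big(y(\theta)U(\mu_r(\theta))+(\nu-y(\theta))W(\mu_r(\theta))\big)\,d\theta .$$
Applying Lemma 3.1(ii) for each $\theta$ gives (3). ∎

We shall use the following identity, as in [12, Proposition 5.1]. Let $Y(s)\ge0$ be determined by the rings before time $s$, and suppose it vanishes if $Q$ rang before $s$. Conditioning on the other clocks shows that
$$\mathbb E\big[Y(\tau_Q)\,\mathbf 1[\tau_Q>s_0]\big]=z_Q\int_{s_0}^\infty\mathbb E[Y(s)]\,ds.\tag{4}$$

Next we split the cost of a client $j$, per unit of mass, into three parts. If $\tau_j\le t$, it pays only a *direct cost*, the smallest $o_{jQ}$ over the copies $Q\in\mathcal Q_j$ that ring by time $t$. If $\tau_j>t$, put $Q=Q_j$. Then $j$ pays:

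- the direct cost $o_{jQ}$;
- a *walk cost*, the length of its walk in $Q$, if it has one;
- a *fallback cost* $o_{\rho Q}+a_\rho$, if its target is a client $r$ and the leader $\rho$ of $i_{rQ}$ is not fresh.

These parts cover the term of $j$ in (1). Indeed, a client without a walk has $i_{jQ}\in O$. A walk to a group end either reaches a facility of $O$ along real edges or has length at least $\Lambda$. If the target is a client $r$ and the leader is fresh, then $i_{rQ}$ is opened. In the remaining case Lemma 3.3 applies to $\rho$.

**Lemma 3.5** *The opening costs, the edges other than anchors, and the walk costs have expected total at most $1.9132\sum_Qz_Q\big(\operatorname{len}(T_Q)+f(X_Q)\big)$.*

**Proof:** First fix the marks and picks. A copy $Q$ rings by time $t+\delta$ with probability at most $z_Q(t+\delta)$. If it rings at a later time $s$, it opens $i$ only if the leader $\rho$ of $i$ has $\tau_\rho\ge s-\delta$. By (4), $Q$ opens $i$ with probability at most $z_Q(t+\delta+p)<1.91z_Q$.

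Consider the edge above a node $x$ in a branch of $Q$. Phase 1 buys it with probability at most $tz_Q$. If $x$ is unmarked, the edge carries no arc, and it carries upward walks of mass $\beta\sigma_x$. If $x$ is marked, it carries one upward arc, no upward walk, and some number $n$ of downward arcs.

In the second case, each of the $n+1$ tails is reached before time $s$ with probability at least $1-e^{-s}$. These are increasing events in the independent indicators $\mathbf 1[\tau_{Q'}<s]$. By Harris's inequality [10], the probability that all of them occur is at least the product of their probabilities. So some tail is still unreached with probability at most
$$1-(1-e^{-s})^{n+1}\le e^{-s}+ne^{-s}(1-e^{-s}).$$
By (4), Phase 2 buys the edge with probability at most $z_Q(p+nq)\le pz_Q(1+\beta n)$.

Each client of $Q$ uses its walk in $Q$ with probability exactly $pz_Q$. Now average over the marks and picks. By Lemma 3.2, arcs and walks together cost, per unit length of the edge, at most
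$$pz_Q\big(w_x+\beta\sigma_xu_x+\beta(w_x+\sigma_xu_x)\big)=pz_Q\big(1+\beta+(2\beta\sigma_x-1-\beta)e^{-\sigma_x}\big).$$
The last bracket is largest at $\sigma_x=1+(1+\beta)/(2\beta)$, where it is less than 2.1725. Finally, $t+2.1725p<1.9132$. ∎

**Lemma 3.6** *The anchors, the fallback costs and the direct costs have expected total at most $\sum_jm_j\int_0^{R_j}g(\mu_j(\theta))\,d\theta$.*

**Proof:** Fix the marks and picks. Consider an arc of $Q$ from $x$ to a client $r$. The event $\tau_x\ge s$ has probability at most $e^{-s}$, and conditioning on it silences $\mathcal Q_x$ before time $s$. By (4) and (2), the anchor of this arc has expected cost at most
$$z_Q\int_t^\infty e^{-s}\,\mathbb E_{\mathcal Q_x}\big[\mathbf 1[\tau_r<s](o_{rQ}+o_{rQ_r})\big]\,ds\le z_Q\,\beta\kappa(r,Q).$$
Now let $j$ be a client whose target in $Q$ is $r$, and let $\rho$ be the leader of $i_{rQ}$. The same calculation, using (3) with $\mathcal A=\mathcal Q_j$, bounds the expected fallback cost of $j$ in $Q$ by $z_Qm_j\kappa(\rho,Q)\le z_Qm_j\kappa(r,Q)$.

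So anchors and fallbacks cost at most $\sum_r\sum_{Q\in\mathcal Q_r}z_Q\operatorname{load}(r,Q)\kappa(r,Q)$. The keys do not depend on the marks or picks. By Lemma 3.2, the expectation is at most
$$2\sum_rm_r\sum_{Q\in\mathcal Q_r}z_Q\kappa(r,Q)=\sum_rm_r\int_0^{R_r}\big(2\mu U(\mu)+2(1-\mu)W(\mu)\big)\,d\theta,\qquad\mu=\mu_r(\theta).$$

Finally, let $\mu=\mu_j(\theta)$. The direct cost of $j$ can exceed $\theta$ in two ways. Either $j$ is reached in Phase 1, but only by copies with $o_{jQ}>\theta$; this has probability $e^{-(1-\mu)t}-p$. Or it is first reached in Phase 2 by such a copy; this has probability $p\mu$. Adding these terms gives $g(\mu)$. ∎

**Theorem 3.7** *For every fixed $k\ge1$, the algorithm runs in polynomial time and returns an extension of expected cost at most $1.9792\cdot LP$.*

**Proof:** By Lemmas 3.5, 3.6 and 3.1(iii), the expected cost is at most $1.9132\cdot LP+0.066\sum_jm_jR_j$. Now apply Lemma 2.1. ∎

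### 3.2 The General Case

#### 3.2.1 Overview of the algorithm

We give each vertex a radius, which measures how far one must look to find enough demand to pay for a facility. Clients are served in stages, in increasing order of radius. The trees built in earlier stages become the groups of an extension problem. A virtual edge is the price for leaving a tree unconnected until a later stage. The stages are very wide and randomly shifted, so the losses at their boundaries are small.

#### 3.2.2 Details of the algorithm

Fix a small constant $\varepsilon\le10^{-3}$. We try every choice of a facility $v$ and return the cheapest result, so we may assume that an optimal solution opens $v$. We pay for $v$, set $f_v=0$, and add a client of mass $2/\varepsilon$ at $v$. This client costs nothing in any solution that opens $v$. Let $(F^*,T^*)$ be an optimal such solution of the modified instance. Its cost $OPT'$ is the original optimum minus the original opening cost of $v$.

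Let $B(u,r)$ be the closed ball of radius $r$ around $u$. The *radius* $h(u)$ is the smallest $r\ge0$ such that
$$m(B(u,r))\ge1/\varepsilon\quad\text{and}\quad f_i\le r\cdot m(B(u,r))\ \text{ for some facility } i\in B(u,r).$$
Let $i(u)$ be such a facility for $r=h(u)$. If $r$ works for $u$, then every $r'\ge r+c(u,u')$ works for $u'$. So $|h(u)-h(u')|\le c(u,u')$. Also $h(v)=0$.

Let $L=\lceil\varepsilon^{-3}\rceil$. Choose $\Delta>0$ so that $1000\cdot2^L\Delta$ is smaller than all positive distances and radii. Choose $\omega$ uniformly from $\{0,\dots,L-1\}$, and put
$$\Delta_b=2^{bL+\omega}\Delta,\qquad\Lambda_b=\Delta_b/\varepsilon,\qquad\mathcal D_b=\{j:\Delta_{b-1}<h(j)\le\Delta_b\}.$$
At any time, two open facilities are in the same group if the real edges bought so far connect them.

Stage 0 opens every vertex of radius 0; each is a free facility. Stage $b=1,2,\dots$ has three steps.

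1. Run the algorithm of Section 3.1 on the current groups, with $\mathcal D'=\mathcal D_b$ and $\Lambda=\Lambda_b$. The available facilities are the unopened ones of radius at most $20\Delta_b$. Use $k=2k_0+1$, where $k_0=\lceil4\cdot2^L/\varepsilon^2\rceil$.
2. While some vertex $u$ with $h(u)\le20\Delta_b$ has no open facility within $100\Delta_b$, open $i(u)$ and add a virtual edge to it.
3. Discard the virtual edges. While two open facilities in different groups are within $1000\Delta_b$, buy the real edge between them.

We stop after the first stage in which $\Delta_b$ is at least all distances and radii. The number of stages is polynomial in the input size, and a single group remains at the end. We output the open facilities and a tree of bought edges spanning them.

By construction, the following hold after each stage $b\ge0$.

- **(I1)** Every vertex of radius at most $20\Delta_b$ has an open facility within $100\Delta_b$.
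- **(I2)** Open facilities in different groups are more than $1000\Delta_b$ apart.
- **(I3)** Every open facility has radius at most $40\Delta_b$.

#### Analysis

Write $o_j=c(j,F^*)$. All constants hidden by $O(\cdot)$ are absolute.

**Lemma 3.8** *(i) $c(u,F^*)\le9h(u)$ for every vertex $u$. (ii) $\sum_jm_jh(j)=O(OPT'/\varepsilon)$.*

**Proof:** (i) Let $D=c(u,F^*)$, $h=h(u)$ and $\bar m=m(B(u,h))\ge2$. Opening $i(u)$ and joining it to $F^*$ costs at most $\bar mh+D+h$. It saves the clients in $B(u,h)$ at least $\bar m(D-3h)$. If $D>9h$, the net saving is at least $2(D-4h)-D-h>0$, which contradicts optimality.

(ii) We bound separately the radii needed for the two conditions defining $h$. Suppose $i\in F^*$ serves mass $\bar m_i$ at average distance $\bar o_i$. For a client $j$ of $i$, the ball of radius $o_j+2\bar o_i+2f_i/\bar m_i$ contains $i$ and, by Markov's inequality, mass at least $\bar m_i/2$. So it meets the second condition. The mass-weighted sum of these radii is at most $3\,OPT'$.

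For the first condition, list the clients in the order in which an Euler tour of $T^*$ first visits their facilities. Splitting clients if necessary, cut the list into blocks of mass between $2/\varepsilon$ and $4/\varepsilon$. Suppose a block occupies length $\ell$ of the tour and has average distance $\bar o$. For $j$ in the block, the ball of radius $o_j+\ell+2\bar o$ contains at least half the mass of the block. The weighted sum of these radii is at most $3\sum_jm_jo_j+(8/\varepsilon)\operatorname{len}(T^*)$. ∎

Let $ext_b$ and $cost_b$ be the values of (1) in stage $b$ after Steps 1 and 2, respectively. For $b\ge1$, let $n_b$ be the number of groups not containing $v$ after stage $b$. Put $n_0=0$.

**Lemma 3.9** *The output costs at most $\sum_bcost_b$ in the modified instance. Further, $\Delta_bn_b\le\varepsilon\cdot cost_b$ and $cost_b\le ext_b+21\Delta_b\,m(\mathcal D_{b+1})$.*

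**Proof:** Suppose Step 3 discards $N$ virtual edges. Then at most $N$ groups are separated from $v$. So the step buys at most $N$ edges, each of length at most $1000\Delta_b\le\Lambda_b$, and $n_b\le N\le cost_b/\Lambda_b$. By (I1), after Step 2 the minimum in (1) is the true distance for every $j\in\mathcal D_b$. Clients of radius 0 pay nothing. This proves the first two claims.

Consider an iteration of Step 2 at $u$, and let $B=B(u,20\Delta_b)$. Since $m(B)\ge1/\varepsilon$, the facility and the virtual edge cost at most $21\Delta_bm(B)$. Any later vertex chosen in this step is more than $80\Delta_b$ from $u$, so the balls $B$ are disjoint.

A client in $B$ has radius at most $40\Delta_b$, and was more than $80\Delta_b$ from every open facility. By (I1) for stage $b-1$, it belongs to $\mathcal D_b$ or $\mathcal D_{b+1}$. In the first case its cost in (1) drops by at least $40\Delta_b$ per unit of mass, which pays for its share. In the second case we charge its share to the last term of the lemma. ∎

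To compare with the optimum, view the edges of $T^*$ as line segments. Extend $h$ to a point $y$ of an edge $xx'$ by $h(y)=\min\{h(x)+|xy|,\ h(x')+|x'y|\}$. Along each edge, $h$ is piecewise linear with slopes $\pm1$.

Let $S_b=\{y\in T^*:10\Delta_b<h(y)<20\Delta_b\}$. The number of points with $h(y)=\lambda$, integrated over $\lambda\in(10\Delta_b,20\Delta_b)$, equals $\operatorname{len}(S_b)$. So we can choose a level $\lambda_b$ in this interval, different from the values of $h$ at vertices and breakpoints, that is attained at only
$$N_b\le\operatorname{len}(S_b)/(10\Delta_b)\tag{5}$$
points. Let $H_b=\{y\in T^*:\lambda_{b-1}\le h(y)\le\lambda_b\}$. Different sets $H_b$ share no vertex and no positive length.

**Lemma 3.10** *Whatever happened in earlier stages, the value of (LP) in stage $b$ is at most*
$$f(F^*\cap H_b)+\sum_{j\in\mathcal D_b}m_j(o_j+100\Delta_{b-1})+(1+\varepsilon)\Gamma_b,$$
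*where $\Gamma_b=\operatorname{len}(H_b)+120\Delta_{b-1}N_{b-1}+\Lambda_bN_b+360\Delta_{b-1}n_{b-1}$.*

**Proof:** Let $O$ be the set of facilities open after stage $b-1$. We build a connected network, choose facilities on it, and cut it into pieces.

*The network.* Call a point of $T^*$ *low* if $h\le\lambda_{b-1}$ there. By (I1), each low vertex $x$ has a facility $\phi(x)\in O$ within $100\Delta_{b-1}$. An entirely low edge has length at most $40\Delta_{b-1}$. So by (I2), the facilities $\phi(x)$ for the vertices of one connected component $Y$ of low points lie in a single group $K(Y)$. The component containing $v$ has group $K_0$.

Start with $H_b$ and add three kinds of links.

- Each point at level $\lambda_{b-1}$ is within $20\Delta_{b-1}$ of a vertex $x$ of its low component. Link it to $\phi(x)$ by a path of length at most $120\Delta_{b-1}$.
- Link each point at level $\lambda_b$ to $v$ by a virtual edge.
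- Choose a facility $i$ in each group $K\ne K_0$. By (I3) and Lemma 3.8(i), its nearest facility $i^*\in F^*$ is within $360\Delta_{b-1}$, and so $h(i^*)\le400\Delta_{b-1}<\lambda_b$. If $i^*$ lies in a low component $Y$, then (I2) gives $K=K(Y)$ and we add nothing. Otherwise $i^*\in H_b$, and we link $i$ to $i^*$. For $b=1$ no such link occurs, because $h(i)=0$ and $i^*=i$.

After the groups are contracted, this network is connected and contains every group. To see this, follow $T^*$ towards $v$ from any point with $h\le\lambda_b$. Stop at $v$ or at the first point at level $\lambda_b$, and replace each low component on the way by its group.

The points at the two levels have degree two, and we shortcut them. A path that ends in a virtual edge is replaced by a single virtual edge. This gives a connected subgraph of $\hat G$ of length at most $\Gamma_b$.

*The facilities.* Let $X$ be a maximal subset of $F^*\cap H_b$ whose members are more than $\Delta_{b-1}$ from each other and from $O$. All of them are available in stage $b$. By maximality and (I1), every facility of $F^*$ of radius at most $\lambda_b$ is within $100\Delta_{b-1}$ of $O\cup X$. By Lemma 3.8(i), the facility of $F^*$ nearest to a client $j\in\mathcal D_b$ has radius at most $10h(j)<\lambda_b$. Hence $c(j,O\cup X)\le o_j+100\Delta_{b-1}$.

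*The pieces.* Call the groups and the members of $X$ terminals, and let there be $N+1$ of them. Prune the network to a tree whose leaves are terminals, and shortcut all other vertices of degree two. The resulting tree $T$ has at most $2N$ edges. Distinct terminals are at least $\Delta_{b-1}$ apart in $\hat G$, so an Euler tour shows that $\operatorname{len}(T)\ge N\Delta_{b-1}/2$.

Root $T$ at $K_0$. Repeatedly take a deepest vertex with at least $k_0$ edges below it. Each of its child subtrees has at most $k_0$ edges, counting the edge to the vertex. So we can remove a union of them with between $k_0$ and $2k_0$ edges. In the end, fewer than $k_0$ edges remain at the root.

Add a virtual edge to each removed subtree that does not contain $K_0$. These edges cost at most $(2N/k_0)\Lambda_b\le\varepsilon\operatorname{len}(T)$. Assign each member of $X$ to one subtree containing it. We now have pieces that cover all groups and all of $X$. They give an integral solution of (LP) with the stated cost. ∎

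**Theorem 3.11** *There is a randomized polynomial-time algorithm for Connected Facility Location whose solution has expected cost at most $1.98\cdot OPT$. The same holds for the single-sink rent-or-buy problem.*

**Proof:** We average the error terms over $\omega$. As $\omega$ varies, the largest threshold $\Delta_b$ below a given positive radius $h(j)$ takes $L$ values, which form a geometric sequence of ratio 2. By Lemma 3.8(ii),
$$\mathbb E\sum_b\Delta_{b-1}m(\mathcal D_b)\le\frac2L\sum_jm_jh(j)=O(\varepsilon^2)\,OPT'.$$
A given point of $T^*$ lies in one of the sets $S_b$ for at most one value of $\omega$. By (5),
$$\mathbb E\sum_b\Lambda_bN_b\le\frac{\operatorname{len}(T^*)}{10\varepsilon L}=O(\varepsilon^2)\,OPT'.$$
This also bounds $\mathbb E\sum_b\Delta_bN_b$.

Let $A=\mathbb E\sum_bcost_b$, which is finite. Apply Theorem 3.7 in each stage, conditioned on the past, and use Lemmas 3.9 and 3.10. We get
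$$A\le\big(1.9792+O(\varepsilon)\big)OPT'+O(\varepsilon)A .$$
For a sufficiently small constant $\varepsilon$, this gives $A\le1.98\cdot OPT'$. Adding the opening cost of $v$ preserves the ratio. ∎

## 4 Proof of Lemma 3.1

We begin with four facts. Integration gives
$$\nu\psi(\nu)=p-\frac{p^{1+\nu}}{1+\nu},$$
which is increasing and concave, with value $q$ at $\nu=1$. The function $\psi$ is decreasing and convex, with $\psi(0)<0.61$ and $|\psi'(0)|<0.85$.

**(a)** We have $\nu\chi(\nu)\le0.11$. This function is log-concave. It peaks where $\nu(1+\nu)=1/1.65$, with value $0.1095\ldots$

**(b)** For $0\le\alpha\le1/2$, the function $\nu\big(\psi(\nu)+\alpha\chi(\nu)\big)$ is increasing on $[0,1]$. Its derivative, multiplied by $(1+\nu)^2e^{\nu t}$, is
$$p(1+t+t\nu)-\alpha e^{-\delta(1+\nu)}\big(1.65\nu(1+\nu)-1\big)\ \ge\ 0.6+0.34\nu-\tfrac12\cdot0.75\cdot2.3\nu\ >\ 0.$$

**(c)** Let $\vartheta(\nu)=\min\{\beta,\,1-\nu\chi(\nu)\}$. Then $\nu\psi(\nu)\le0.243\,\vartheta(\nu)$. Indeed $q<0.243\beta$, and by (b), $\nu\psi(\nu)+0.243\,\nu\chi(\nu)\le q+0.243\chi(1)=0.24292\ldots$

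**(d)** We have $2\nu\psi(\nu)\le(0.243+0.3\nu)\,\vartheta(\nu)$. The tangent at $\nu=5/8$ gives $2\nu\psi(\nu)\le0.2127+0.2698\nu\le0.89(0.243+0.3\nu)$, and $\vartheta\ge0.89$ by (a).

**The inequalities for $U$.** Interpolating linearly between (c) at $y=0$ and (d) at $y=\nu$ gives $(\nu+y)\psi(\nu)\le(0.243+0.3y)\vartheta(\nu)$. By (c), the left side is also at most $0.486\,\vartheta(\nu)$. Since $y\le\mu$, we get
$$(\nu+y)\psi(\nu)\le\vartheta(\nu)U .$$
This proves the first part of (i). Applying (c) at $\nu=\mu$ shows that $W\le U$. Hence $J\le\nu\chi(\nu)U$, and the first part of (ii) follows.

**The inequalities for $W$.** We have $y\psi(\nu)\le y\psi(y)\le\mu\psi(\mu)$. So for (i) it suffices to show that $\chi(\mu)U\ge0.076\,\psi(\mu)$. For $\mu\le1/2$ this follows from $\chi\ge0.216$, $U\ge0.243$ and $\psi\le0.61$. For $\mu\ge1/2$ it follows from $\chi\ge0.071$, $U\ge0.393$ and $\psi\le0.343$.

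For (ii), the quantity $y\psi(\nu)+J$ increases with $y$, so take $y=\min(\mu,\nu)$. If $\nu\le\mu$, the claim follows from (b) with $\alpha=U$. If $\nu\ge\mu$, the quantity is
$$\mu\psi(\nu)+\chi(\nu)\big(\mu U+(\nu-\mu)W\big),$$
which equals $W$ at $\nu=\mu$. We have $-\chi'\ge2.15\chi$ and $W\le\mu(0.61+0.75U)$, and
$$-\psi'(\nu)\ge t\int_t^\infty e^{-(1+\nu)s}ds\ge tpe^{\delta}\chi(\nu)\ge0.47\chi(\nu).$$
So its derivative in $\nu$ is at most $\mu\chi(\nu)(0.14-1.4U)\le0$. This proves (ii).

**Part (iii).** We bound $g''$ on each of the intervals $[0,0.81]$ and $[0.81,1]$, on which $U$ is linear. We then check finitely many points.

Let $\eta=-\chi'/\chi=1.65+1/(1+\mu)$. Then $\chi''\ge\eta^2\chi$ and $\eta U\ge0.64\ge2U'$. So $\chi U$ is decreasing and convex on each interval. It is less than 0.19, and its derivative has absolute value at most $2.65\chi U$. Hence $\Psi=\psi+\chi U$ satisfies $\Psi\le0.8$, $|\Psi'|\le1.4$ and $\Psi''\ge0$. The terms of $g$ other than $2(1-\mu)W$ are convex, so
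$$g''\ge2\big(\mu(1-\mu)\Psi\big)''=-4\Psi+4(1-2\mu)\Psi'+2\mu(1-\mu)\Psi''\ge-9 .$$

Call $1.9132\mu+0.066-g(\mu)$ the *slack*. On a subinterval of length $\ell$, the slack is at least its smaller endpoint value minus $9\ell^2/8$. Direct evaluation gives the following lower bounds.

| $\mu$ | slack | $\mu$ | slack | $\mu$ | slack |
|---|---|---|---|---|---|
| 0 | 0.0660 | 0.25 | 0.0027 | 0.7 | 0.0357 |
| 0.1 | 0.0152 | 0.275 | 0.0048 | 0.75 | 0.0258 |
| 0.15 | 0.0048 | 0.325 | 0.0109 | 0.81 | 0.0074 |
| 0.175 | 0.0023 | 0.4 | 0.0222 | 0.87 | 0.0128 |
| 0.2 | 0.0012 | 0.5 | 0.0362 | 0.94 | 0.0130 |
| 0.225 | 0.0014 | 0.6 | 0.0425 | 1 | 0.0072 |

For every two consecutive points, at distance $\ell$, both entries exceed $9\ell^2/8$. This proves (iii). ∎

## 5 Generalization to Edge Capacities

In the edge-capacitated problem of [15], clients reach their facilities through cables of a fixed capacity and a fixed cost per unit length. Several cables may be laid on an edge. For unit demands, Swamy and Kumar [15, Section 5] construct a ConFL instance and a Steiner tree instance, each with optimum at most that of the capacitated instance. They show how to combine solutions of the two into a feasible solution that costs no more than their sum. Using Theorem 3.11 and the polynomial-time 1.288-approximation for Steiner tree [12, Theorem 1.1], we obtain the following.

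**Theorem 5.1** *Connected Facility Location with edge capacities and unit demands has a randomized polynomial-time algorithm with expected cost at most $3.268\cdot OPT$.*

## References

[1] H.-C. An, A. Norouzi-Fard, and O. Svensson. Dynamic facility location via exponential clocks. In *Proceedings of SODA*, 2015. arXiv:1411.4476.

[2] J. Byrka and K. Aardal. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM Journal on Computing*, 39(6), 2010.

[3] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM*, 60(1), 2013.

[4] F. A. Chudak and D. B. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM Journal on Computing*, 33(1), 2003.

[5] F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer. Approximating connected facility location problems via random facility sampling and core detouring. In *Proceedings of SODA*, pages 1174–1183, 2008.

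[6] F. Grandoni and T. Rothvoß. Approximation algorithms for single and multi-commodity connected facility location. In *Proceedings of IPCO*, 2011.

[7] A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. In *Proceedings of STOC*, 2003.

[8] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[9] Hajiaghayi and Hajiaghayi. From Steiner forest to Steiner tree: Breaking the ln 4 barrier. arXiv:2612.21415, 2026.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

[11] H. Jung, M. K. Hasan, and K.-Y. Chwa. A 6.55 factor primal-dual approximation algorithm for the connected facility location problem. *Journal of Combinatorial Optimization*, 18(3), 2009.

[12] A. Li, J. Zeng, I. Zhang, and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

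[13] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Information and Computation*, 222, 2013.

[14] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

[15] C. Swamy and A. Kumar. Primal-dual algorithms for connected facility location problems. *Algorithmica*, 40(4), 2004.
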